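# A Short Proof of Finite-Time Parameter Identification for Fictitious Play in Repeated 2×2 Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong and Mu [1] proposed an algorithm by which a human player estimates the unknown initial assessment of a machine using Fictitious Play in a repeated 2×2 game. They proved that if the ratio of the machine's two positive payoff differences is rational and the offset in the algorithm is small enough, then the human eventually predicts every action of the machine. In this paper we prove their theorem in a few lines. After rescaling and rounding down, the estimation error is a nonnegative integer that falls at each wrong prediction and is otherwise unchanged. The proof applies to any sequence of human actions, allows twice the range of offsets used in the original proof, and gives a bound on the number of mistakes that can be attained.

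**Keywords:** Repeated games · Fictitious Play · Algorithm identification · Mistake bound

## 1 Introduction

This paper concerns a repeated 2×2 game between a human and a machine that follows Fictitious Play (FP) [4]. The human knows the payoffs and observes the play, but does not know the machine's initial assessment. The question is whether the human can learn to predict the machine without error.

Prediction matters because a learning algorithm whose moves are known can be exploited. Vundurthy et al. [5] showed that a player who knows the whole payoff matrix can profit by deviating from FP while the others follow it. Dong and Mu [2,3] found the optimal strategy against FP in 2×2 games with complete and perfect information. For unknown opponents in a class of symmetric zero-sum games, Blum and Dutz [6] bounded the number of wrong predictions. They used the halving algorithm for finite families of opponents and the ellipsoid algorithm for Follow-the-Leader. These prediction algorithms differ from the one considered here.

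The closest work is [1], which introduced our model, the identification algorithm and the finite-time theorem for a rational payoff ratio. The proof there first constructs, from the entire path of play, an interval of estimates that never err. It then compares the estimates produced by two mistakes of the same type. Separate cases treat an immediate repetition of that type, a repetition after mistakes of the other type, and no repetition. We know of no other published proof.

We will prove the theorem by looking at a single round. The rounded estimate moves toward the rounded true value at every mistake and never passes it, so there is no need to construct the interval or to compare different mistakes. The lattice spacing $\eta$ used below already appears in [1]. Counting mistakes by a measure of progress is also standard in online learning [7,8]. Our contribution is to choose the rounded error as that measure. The proof uses no result from the literature.

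Section 2 describes the game. Section 3 proves the theorem and then, as a separate supplement, treats an irrational ratio under myopic play. Section 4 concludes.

## 2 Problem Formulation

We use the notation of [1]. The machine (Player 1) has actions $A,B$ and the human (Player 2) has actions $a,b$. The payoffs are

| | $a$ | $b$ |
|---|---|---|
| $A$ | $q_3+\Delta_1,\ w_1$ | $q_2,\ w_2$ |
| $B$ | $q_3,\ w_3$ | $q_2+\Delta_2,\ w_4$ |

where $\Delta_1,\Delta_2>0$. Write $\alpha_t^1,\alpha_t^2$ for the two actions at time $t=0,1,2,\dots$. Let $X_t(a),X_t(b)$ count the human's uses of $a$ and $b$ before time $t$.

The machine starts with nonnegative weights $\kappa_0(a),\kappa_0(b)$. At time $t$ it best responds to the weights $\kappa_t(i)=\kappa_0(i)+X_t(i)$, breaking ties in favor of $A$. Thus it plays $A$ exactly when $\Delta_1\kappa_t(a)\ge\Delta_2\kappa_t(b)$. With

$$K=\Delta_1\kappa_0(a)-\Delta_2\kappa_0(b),\qquad f_t=\Delta_1X_t(a)-\Delta_2X_t(b),$$

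this rule reads

$$\alpha_t^1=A\iff K+f_t\ge0. \tag{1}$$

The human can compute $f_t$, so the only unknown in (1) is the real number $K$.

## 3 Identification of the Assessment Parameter

### 3.1 The Algorithm and the Proof for Rational $\Delta_2/\Delta_1$

The algorithm of [1] keeps an estimate $\tilde K_t$ of $K$ and revises it after each wrong prediction.

**Algorithm 1** (Dong and Mu [1]). Fix an offset $\epsilon>0$ and an initial estimate $\tilde K_0\in\mathbb R$. At each time $t$:

1. Form the prediction $\tilde\alpha_t^1\in\{A,B\}$ by
$$\tilde\alpha_t^1=A\iff \tilde K_t+f_t\ge0. \tag{2}$$
2. Play an action $\alpha_t^2$ and observe $\alpha_t^1$.
3. Set
$$\tilde K_{t+1}=\begin{cases}-f_t+\epsilon,&\text{if }\alpha_t^1=A,\ \tilde\alpha_t^1=B,\\ -f_t-\epsilon,&\text{if }\alpha_t^1=B,\ \tilde\alpha_t^1=A,\\ \tilde K_t,&\text{if }\alpha_t^1=\tilde\alpha_t^1.\end{cases} \tag{3}$$

A time with $\tilde\alpha_t^1\ne\alpha_t^1$ is called a *mistake*. In [1], the action in step 2 comes from the optimal strategy of [2,3], applied to the current estimate. We allow any choice, so that strategy is covered for all payoffs $w_i$.

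When $\Delta_2/\Delta_1$ is rational, write $\Delta_1=p\eta$ and $\Delta_2=q\eta$, with $p,q$ coprime positive integers and $\eta>0$. The following statement contains Theorem 1 of [1].

**Theorem 1.** *Let $\Delta_2/\Delta_1$ be rational and $0<\epsilon<\eta$. For every $K$, every $\tilde K_0$ and every sequence of human actions, Algorithm 1 makes at most*

$$\big|\lfloor\tilde K_0/\eta\rfloor-\lfloor K/\eta\rfloor\big|$$

*mistakes. In particular, there is a finite time $t_f$ such that $\tilde\alpha_t^1=\alpha_t^1$ for all $t\ge t_f$.*

*Proof.* Dividing $K,\tilde K_t,f_t,\epsilon$ by $\eta$ preserves (1)–(3), so we may assume that every $f_t$ is an integer and $0<\epsilon<1$. Put $k=\lfloor K\rfloor$ and $k_t=\lfloor\tilde K_t\rfloor$. Since $f_t$ is an integer, the machine plays $A$ exactly when $k\ge-f_t$, and the human predicts $A$ exactly when $k_t\ge-f_t$. By (3), the two possible mistakes give

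$$\begin{aligned}
\alpha_t^1=A,\ \tilde\alpha_t^1=B:&\qquad k_t<-f_t=k_{t+1}\le k,\\
\alpha_t^1=B,\ \tilde\alpha_t^1=A:&\qquad k\le k_{t+1}=-f_t-1<k_t.
\end{aligned}$$

So the nonnegative integer $|k_t-k|$ decreases at every mistake, and it is unchanged at all other times. Hence there are at most $|k_0-k|$ mistakes. ∎

**Remark 1.** By Bézout's identity, $\eta$ is the least positive value of $|\Delta_1m-\Delta_2n|$ over positive integers $m,n$, which is its definition in [1]. The theorem there is stated for sufficiently small $\epsilon$, and case (2.2) of its proof uses $2\epsilon<\eta$. Theorem 1 covers this whole range.

**Remark 2.** If $K$ and $\tilde K_0$ lie in $[\tilde K_{\min},\tilde K_{\max}]$, our bound is at most $\lceil(\tilde K_{\max}-\tilde K_{\min})/\eta\rceil$. This is two less than the bound in Remark 2 of [1].

**Remark 3.** The unrounded error $|\tilde K_t-K|$ can increase at a mistake. For instance, $K=f_t=0$ and $\tilde K_t=-\epsilon/2$ give $\tilde K_{t+1}=\epsilon$. Rounding discards exactly this kind of movement, which has no effect on predictions.

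We now give some examples. In each of them the human is *myopic*, meaning that it plays $b$ after predicting $A$ and $a$ after predicting $B$. This is the strategy used in [1] for the case $w_2>w_3>\max\{w_1,w_4\}$.

The numerical example of [1] has $\Delta_1=2$, $\Delta_2=3$, $K=-2$, $\tilde K_0=1$ and $\epsilon=0.1$. Here $\eta=1$ and $k=-2$, and the play begins as in Table 1.

**Table 1.** The rounded error in the example of [1].

| $t$ | $f_t$ | $\tilde K_t$ | $\alpha_t^1$ | $\tilde\alpha_t^1$ | $\lvert k_t-k\rvert$ |
|---|---|---|---|---|---|
| 0 | 0 | 1 | $B$ | $A$ | 3 |
| 1 | −3 | −0.1 | $B$ | $B$ | 1 |
| 2 | −1 | −0.1 | $B$ | $B$ | 1 |
| 3 | 1 | −0.1 | $B$ | $A$ | 1 |
| 4 | −2 | −1.1 | $B$ | $B$ | 0 |

The rounded error is zero at $t=4$, so no mistake occurs from then on.

The next two examples have $\Delta_1=\Delta_2=\eta=1$.

*The mistake bound can be attained.* Let $0<\epsilon<1$, $\tilde K_0=0$ and $K=-N$ for a positive integer $N$. Suppose $(f_t,k_t)=(j,-j)$ with $0\le j<N$, as holds for $t=j=0$. The human wrongly predicts $A$, then correctly predicts $B$ twice, and reaches $(f_{t+3},k_{t+3})=(j+1,-j-1)$. Thus there are exactly $N$ mistakes.

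*The conclusion can fail for any $\epsilon>\eta$.* Let $\epsilon>1$, $K=0$ and $\tilde K_0=1-\epsilon$. The pair $(f_t,\tilde K_t)$ runs through

$$(0,1-\epsilon),\ (1,\epsilon),\ (0,\epsilon),\ (-1,\epsilon),\ (-2,1-\epsilon),\ (-1,1-\epsilon)$$

and then repeats. The first and fourth rounds of every cycle are mistakes.

### 3.2 The Case of Irrational $\Delta_2/\Delta_1$

On the basis of a simulation and an informal argument, Dong and Mu [1] state that for an irrational ratio the identification almost never ends. We prove a version of this statement for the myopic human. It is independent of Theorem 1.

**Proposition 1.** *Let $\Delta_2/\Delta_1$ be irrational, fix $\epsilon>0$ and $\tilde K_0$, and let the human be myopic. If $K$ is outside the countable set*

$$S=\{\tilde K_0\}\cup\{\pm\epsilon+m\Delta_1+n\Delta_2:\ m,n\in\mathbb Z\},$$

*then Algorithm 1 makes infinitely many mistakes.*

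*Proof.* Suppose there is no mistake from time $t_f$ on. By (3), the estimate is then a constant in $S$, so it equals $K+d$ with $d\ne0$. For $t\ge t_f$, the number $x_t=K+f_t$ decreases by $\Delta_2$ when $x_t\ge0$ and increases by $\Delta_1$ when $x_t<0$. It therefore enters $I=[-\Delta_2,\Delta_1)$ and stays there.

On $I$ this motion is addition of $\Delta_1$ modulo $\Delta_1+\Delta_2$, an irrational rotation. By Kronecker's theorem, every forward orbit of an irrational rotation is dense. As $0$ is interior to $I$, some $x_t$ with $t\ge t_f$ lies strictly between $0$ and $-d$. Then $x_t$ and $x_t+d$ have opposite signs, so time $t$ is a mistake by (1) and (2). This is a contradiction. ∎

## 4 Conclusions and Future Work

For a rational payoff ratio and an offset $0<\epsilon<\eta$, we derived the finite-time identification theorem of Dong and Mu from the decrease of a single integer. The same argument bounds the number of mistakes, whatever actions the human takes. For an irrational ratio and a myopic human, we showed that the mistakes continue forever, except possibly for countably many values of $K$.

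The proof relies on the machine's rule being a threshold in one unknown. With three or more machine actions there are several unknown score differences, and it would be interesting to find an update rule with an equally simple analysis.
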